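# Scanning a Poisson Random Field with an Unknown Baseline: How Much Can Local Thresholds Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the baseline rate of a marked Poisson process is unknown, local signals can be sought by conditioning on the positions of the points and scanning the marks, whose null distribution is known. We determine how much power can be recovered from the positions. We construct a scan whose threshold varies with the rank of a coverage score, and which controls the family-wise error rate for every baseline in finite samples. Suppose the baseline is stationary and satisfies a $\psi$-mixing condition, the signal has logarithmic length and a nondegenerate mark likelihood ratio, and the level tends slowly to zero. Then the power of this scan is within $o(1)$ of that of the best test that knows the law of the baseline. Matching bounds give the price of irregular sites. For a single-copy loss or gain, with a control of equal depth and a baseline that happens to be constant, the shortest detectable interval is asymptotically 1.81 or 2.15 times shorter than for any test based on the order of the case and control reads.

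## 1. Introduction

Many genomic signals change both the number of sequencing reads in a region and the kind of reads found there. Zhang, Yakir, Xia and Siegmund (2014), hereafter ZYXS, treat such signals as local changes in a Poisson random field. When the baseline rate is known, their likelihood ratio uses both changes. When it is not, their Section 2.1 points to the method of Shen and Zhang (2012), which merges case and control reads and scans the resulting sequence of labels. That method needs no baseline, but it discards the distances between reads. ZYXS also find little benefit in varying the threshold along the genome (their Section 6.7), and they leave open how different scores should be combined (their Section 8).

We show that a varying threshold is an asymptotically optimal way to combine coverage with the other evidence when the baseline is unknown. Suppose there are $m$ sites, and the baseline follows an unknown stationary mixing law except at fewer than $d$ of them. Let $\ell$ and $C$ be the log likelihood ratios of the marks and of the counts in the signal window. Under the conditions of Section 3.2 and Corollary 1, the largest power attainable with vanishing size is

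$$
\mathbb P\{\ell+C>\log m,\ \ \ell>\log d\}+o(1). \tag{1.1}
$$

A single scan attains (1.1) without knowing $d$ or the law of the baseline, and its false positive control holds even if those conditions fail. By contrast, tests that use only the ordered marks need, to first order, $\ell>\log m$.

Optimal detection against a baseline of known shape was studied by Chan and Walther (2013) and Rivera and Walther (2013). Wu and Duwage (2026) calibrate the two-sample Poisson scan for an unknown baseline. For sparse differences between two tables of large counts, Donoho and Kipnis (2022) find that higher criticism of conditional binomial p-values needs twice the signal intensity required in the one-sample problem.

The idea of ordering or weighting hypotheses by a statistic that is independent of the p-values under the null is not new. See Kropf and Läuter (2002), Westfall, Kropf and Finos (2004), Ionita-Laza et al. (2007), who use rank weights, and Ignatiadis and Huber (2021). Cai, Sun and Wang (2019) use a pooled auxiliary statistic optimally for two-sample false discovery rate control. Our contribution is the power limit (1.1) for scans, with a lower bound over all tests, and a way to attain it for an unknown dependent baseline. The proofs borrow the smoothed extrapolation of Orlitsky, Suresh and Wu (2016), which refines Good and Toulmin (1956), and the truncated second moment method (Ingster and Suslina, 2003).

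Section 2 gives examples, and Section 3 defines the model and the scan. Section 4 studies the coverage likelihood ratio. The level and power of the scan are derived in Section 5 and the lower bounds in Section 6. Section 7 evaluates the gain for copy number detection, and Section 8 discusses limitations.

## 2. Motivating Examples

### 2.1. Copy number with a control sample

Pool the reads from a case and a control, and mark each read by its origin. Suppose the case supplies a known share $a\in(0,1)$ of the reads. If its copy number is multiplied by $c$ on an interval, the pooled rate there is multiplied by

$$\theta=1+a(c-1),$$

and the probability of a case mark changes from $a$ to $ac/\theta$. The label scan sees only the second change.

### 2.2. Insert lengths

In the mixture model of ZYXS the mark is the mapped insert length. An insertion or deletion replaces its distribution $F_0(dy)$ by $(1-r)F_0(dy)+rF_0(dy-w)$ on a window. The read rate is unchanged, so $\theta=1$.

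### 2.3. Overdispersion and irregular sites

ZYXS model overdispersion by a gamma process, which gives independent gamma rates at different sites. Local features such as GC content make neighboring rates dependent (Benjamini and Speed, 2012). Mapping artifacts may also distort the rate arbitrarily at some sites. Our model allows overdispersion, short-range dependence and such irregular sites.

## 3. Models and Scan Statistics

### 3.1. Framework and notation

Given a nonnegative baseline $\rho_1,\dots,\rho_m$, the counts $X_t$ are independent Poisson variables with means $\rho_t$. Each read carries an independent mark with known distribution $F_0$.

A signal of *type* $\tau=(L,\theta,f)$ occupies a window $I$ of $L$ consecutive sites. On $I$ the rate is multiplied by $\theta>0$, and the marks have the probability distribution $F_1(dy)=f(y)F_0(dy)$. This corresponds to the kernel $1\{t\in I\}\log\{\theta f(y)\}$ in the framework of ZYXS. The *mark score* is

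$$\ell(I)=\sum_{\text{reads in } I}\log f(Y),$$

where $Y$ denotes the mark of a read.

### 3.2. The baseline

For statements about power we take $\rho_t=v_t\xi_t$, where $(\xi_t)_{t\in\mathbb Z}$ is a nonnegative stationary sequence. The numbers $v_t\ge0$ are nonrandom and equal 1 outside a set $\mathcal D$ of fewer than $d$ *irregular* sites. Thus $d=1$ means that there are none.

Define

$$\psi(g)=\sup\left|\log\frac{\mathbb P(E\cap F)}{\mathbb P(E)\mathbb P(F)}\right|,$$

where the supremum is over events $E\in\sigma(\xi_t:t\le0)$ and $F\in\sigma(\xi_t:t>g)$ of positive probability.

**Condition B.** The variable $\xi_0$ has mean $\mu>0$ and finite variance, and $\psi(g)=O(g^{-\kappa})$ as $g\to\infty$ for some $\kappa>0$. In addition, either $\psi(0)<\infty$ or $\log\xi_0$ is bounded.

The condition covers constant baselines and i.i.d. rates with positive mean and finite variance. It also covers positive functions of irreducible aperiodic finite Markov chains, and finitely dependent rates bounded away from 0 and $\infty$.

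For nonnegative $U,V$ measurable with respect to the two $\sigma$-fields above, approximation by simple functions gives

$$
e^{-\psi(g)}\,\mathbb EU\,\mathbb EV\le \mathbb E(UV)\le e^{\psi(g)}\,\mathbb EU\,\mathbb EV. \tag{3.1}
$$

By conditioning on $\xi$, the same holds for functions of the counts at the two sets of sites.

In all asymptotic statements, $m\to\infty$ and the law of $\xi$ is fixed and satisfies Condition B. We also assume that $1\le d\le m$, and that $L/\log m$ and $\theta$ stay in compact subsets of $(0,\infty)$. The mark distributions may depend on $m$ unless we say they are fixed.

For a possibly randomized test $\phi$, let $\operatorname{size}(\phi)$ be the supremum over $v$ of its rejection probability when there is no signal. Let $\operatorname{pow}_\tau(\phi)$ be the infimum of its rejection probability over $v$ and over signal windows $I$ disjoint from $\mathcal D$.

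A *word* is a finite vector $x$ of nonnegative integers. Write $|x|=\sum x_t$, $x!=\prod x_t!$ and $\xi^x=\prod\xi_t^{x_t}$, and let $\Omega$ be the sum of $\xi_t$ over the sites of the word. Put

$$
p_\theta(x)=\theta^{|x|}\,\mathbb E\big[e^{-\theta\Omega}\xi^x/x!\big],\qquad
W(x)=\frac{p_\theta(x)}{p_1(x)},\qquad C(I)=\log W(X_I).
$$

Condition B makes every $p_\theta(x)$ positive. Let $Q$ be the law of the data in a signal window, and define

$$
\Pi_\tau(b)=Q\{\ell(I)+C(I)>\log m+b,\ \ \ell(I)>\log d+b\}. \tag{3.2}
$$

### 3.3. The ranked scan

We first estimate $W$ from the counts alone. For $m\ge3$ put

$$
u=\lceil\log\log m\rceil,\qquad k=\lceil u^{-1}\log m\rceil,\qquad n=u^{-1/3}\log m,\qquad \nu=u^{-1/6}\log m .
$$

For a word $x$ of length at most $k$, let $\hat p_1(x)$ be the fraction of intervals of that length whose counts equal $x$. Define $\hat p_\theta(x)=\sum_yG_\theta(x,y)\hat p_1(y)$, where

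$$
G_\theta(x,y)=\theta^{|x|}(1-\theta)^{|y-x|}\,\chi_{|y-x|}\prod_t\binom{y_t}{x_t}
$$

if $y\ge x$ coordinatewise, and $G_\theta(x,y)=0$ otherwise. Here $\chi_j=1$ if $\theta\le1$, and $\chi_j=\mathbb P\{\text{Poisson}(\nu)\ge j\}$ if $\theta>1$. For $\theta\le1$ this operation thins the reads. For $\theta>1$ it extrapolates to a greater sequencing depth. Set

$$
\hat W(x)=1\{|x|\le n\}\,\frac{(\hat p_\theta(x)-e^{-n})^+}{\hat p_1(x)+e^{-n}} .
$$

Starting from the left, divide each window alternately into *blocks* of $k$ sites and *gaps* of $u$ sites. The last piece may be shorter. The *coverage score* and its rank are

$$
\hat C(I)=\sum_{\text{blocks }B\text{ of }I}\log\hat W(X_B),\qquad
R_\tau(I)=\#\{I':|I'|=L,\ \hat C(I')\ge\hat C(I)\},
$$

where $\log 0=-\infty$.

Let $\mathcal A$ be a finite list of types and let $0<\alpha<1$. The *ranked scan* calls a window $I$ if, for some $\tau\in\mathcal A$ of that length,

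$$
\ell(I)\ \ge\ \log R_\tau(I)+\log\frac{|\mathcal A|(1+\log m)}{\alpha}. \tag{3.3}
$$

It rejects the null hypothesis if any window is called. In effect, the Bonferroni factor $m$ is replaced by the number of windows whose coverage resembles the signal at least as closely as that of $I$.

## 4. The Coverage Likelihood Ratio

### 4.1. Factorization and information

Put $g_0=0$ if $\psi(0)<\infty$. Otherwise fix $g_0$ with $\psi(g_0)<\infty$.

**Lemma 1.** *Cut an interval into a left part and a right part, and split a word $x=(x',x'')$ accordingly. Let $p$ denote probabilities of counts when each rate is either $\xi_t$ or $\theta\xi_t$, in any nonrandom pattern. Let $S$ be the sum of the first $g_0$ entries of $x''$, or of all entries if there are fewer. Then*

$$\left|\log\frac{p(x)}{p(x')p(x'')}\right|\le A(1+S),$$

*where $A$ depends only on the law of $\xi$ and the range of $\theta$.*

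*Proof.* If $g_0=0$, this is (3.1). Otherwise $\log\xi_t$ is bounded. The product of $e^{-\rho_t}\rho_t^{x_t}$ over the sites counted in $S$ then lies between $e^{-A'(1+S)}$ and $e^{A'(1+S)}$ for a constant $A'$. Replace this product by 1 in the expectations defining $p(x)$ and $p(x'')$. The remaining random factors are separated by $g_0$ sites, so (3.1) applies. ∎

Write $h(\theta)=\theta\log\theta-\theta+1$. On $j$ sites, the Kullback–Leibler information of the joint law of $(\xi,X)$ with multiplier $\theta$, relative to multiplier 1, is $j\mu h(\theta)$. Omitting $\xi$ cannot increase it. Also $\mathbb E_Q(1/W)=1$, so the negative part of $\log W$ has mean at most 1. Hence, for words of length $j$,

$$
0\le \mathbb E_Q\log W\le j\mu h(\theta),\qquad \mathbb E_Q(\log W)^+\le j\mu h(\theta)+1. \tag{4.1}
$$

**Lemma 2.** *For fixed $\theta$, $C(I)/L$ converges in $L^1(Q)$ to a constant $D\in[0,\mu h(\theta)]$. Moreover $D>0$ if $\theta\ne1$.*

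*Proof.* Let $jD_j=\mathbb E_Q\log W$ for words of length $j$. Cut $I$ into pieces of length $j$ and a remainder. The count sequence with rates $\theta\xi_t$ is stationary and mixing. Lemma 1 and the ergodic theorem therefore give

$$\limsup_{L\to\infty}\mathbb E_Q|C(I)/L-D_j|\le A_1/j$$

for a constant $A_1$. Thus $|D_i-D_j|\le A_1/i+A_1/j$. So $D_j$ has a limit $D$ with $|D_j-D|\le A_1/j$, and $C(I)/L\to D$ in $L^1$. The range of $D$ follows from (4.1).

If $D=0$, the informations $jD_j$ are bounded. For $\theta\ne1$, however, the average count distinguishes $p_\theta$ from $p_1$ with both error probabilities tending to zero. This forces $jD_j\to\infty$. ∎

### 4.2. Accuracy of the coverage score

In this subsection $d\le m^\gamma$ for some $\gamma<1$, and there is a signal on a window $I$ disjoint from $\mathcal D$. All bounds are uniform in $v$ and $I$. Redrawing the counts on $\mathcal D\cup I$ with means $\xi_t$ gives a stationary count sequence $X^0$ that equals $X$ elsewhere.

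**Lemma 3.** *With probability tending to 1,*

$$|\hat p_\theta(x)-p_\theta(x)|\le e^{-n}\quad\text{and}\quad|\hat p_1(x)-p_1(x)|\le e^{-n}$$

*for all words of length at most $k$ with $|x|\le n$. On this event $\hat W\le W$ for all words of length at most $k$.*

*Proof.* The second inequality is the case $\theta=1$ of the first, and the last assertion follows from the definition of $\hat W$.

*Size of the kernel.* For $\theta\le1$, $G_\theta$ is a product of binomial probabilities. For $\theta>1$, Markov's inequality gives $(2\theta)^j\chi_j\le e^{2\theta\nu}$, so

$$|G_\theta(x,y)|\le(2\theta)^{|y|}\chi_{|y-x|}\le(2\theta)^ne^{2\theta\nu}.$$

In both cases $|G_\theta(x,y)|\le m^{o(1)}$, uniformly in $y$ and $|x|\le n$.

*Bias.* Put $z=(\theta-1)\Omega$. Summing first over $y$ with $|y-x|=j$, by the multinomial theorem, gives

$$
\sum_yG_\theta(x,y)p_1(y)=\theta^{|x|}\,\mathbb E\Big[e^{-\Omega}\frac{\xi^x}{x!}\sum_{j\ge0}\chi_j\frac{(-z)^j}{j!}\Big].
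$$

With the inner sum replaced by $e^{-z}$, the right side is $p_\theta(x)$. So there is no bias when $\theta\le1$.

For $\theta>1$ we follow Orlitsky, Suresh and Wu (2016). For $j\ge1$ we have $1-\chi_j=\int_\nu^\infty e^{-s}s^{j-1}\,ds/(j-1)!$. Therefore

$$
e^{-z}-\sum_{j\ge0}\chi_j\frac{(-z)^j}{j!}=\int_\nu^\infty e^{-s}\,\frac{d}{ds}J_0(2\sqrt{zs})\,ds,
$$

where $J_0(2\sqrt{zs})=\sum_j(-zs)^j/(j!)^2$ is the Bessel function. Since $|J_0|\le1$ on the real line, integration by parts bounds the absolute value of the integral by $2e^{-\nu}$. The bias is thus at most $2\theta^ne^{-\nu}$. This is $o(e^{-n})$ because $n/\nu\to0$.

*Random error.* The estimate $\hat p_\theta(x)$ is an average of $G_\theta(x,\cdot)$ over at least $m-k+1$ intervals. At most $k(d+L)$ of them meet $\mathcal D\cup I$. Replacing $X$ by $X^0$ therefore changes it by at most $m^{\gamma-1+o(1)}$.

For $X^0$, every covariance between two terms is at most $m^{o(1)}$. If their intervals are separated by $j$ sites, it is at most $(e^{\psi(j)}-1)m^{o(1)}$, by (3.1) applied to positive and negative parts. The average consequently has variance at most $m^{-\min(\kappa,1)+o(1)}$.

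There are at most $k2^{n+k}=m^{o(1)}$ words to consider, and $e^n=m^{o(1)}$. Chebyshev's inequality and a union bound finish the proof. ∎

**Lemma 4.** *In the signal window, $\hat C(I)\ge C(I)-O_p(u^2)$.*

*Proof.* The window has $O(u)$ blocks and gaps. Put $n_0=u^{-2/5}\log m$, so that $k\ll n_0\ll n$.

For each block $B$, the variables $\Omega_B=\sum_{t\in B}\xi_t$ and $|X_B|$ have second moments $O(k^2)$. The probability that any of them exceeds $n_0$ is $O(uk^2/n_0^2)=O(u^{-1/5})$.

Given $\xi$, the likelihood ratio of the counts in $B$ is $\theta^{|X_B|}e^{(1-\theta)\Omega_B}$. Hence, for $|x|\le n_0$,

$$\mathbb P\{X_B=x,\ \Omega_B\le n_0\}\le e^{O(n_0)}\min\{p_1(x),p_\theta(x)\}.$$

Sum this over the words with $|x|\le n_0$ for which the minimum is below $4e^{-n}$. There are at most $2^{n_0+k}$ of them, so the sum is at most $e^{-n+O(n_0)}=o(1/u)$.

With probability tending to 1, every block therefore has $|X_B|\le n$ and $p_1(X_B),p_\theta(X_B)\ge4e^{-n}$. On the event of Lemma 3 this implies $\hat W(X_B)\ge W(X_B)/3$. Thus

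$$\hat C(I)\ge\sum_{\text{blocks}}\log W(X_B)-O(u).$$

By Lemma 1, $C(I)$ differs by $O_p(u)$ from the sum of $\log W$ over all blocks and gaps. By (4.1), the positive parts of the gap terms have total expectation $O(u^2)$. ∎

## 5. The Probability of Crossing the Local Threshold

**Theorem 1.** *Let $\phi$ be the ranked scan.*

*(a) For every $m\ge3$ and every baseline, the probability of calling any window whose marks all follow $F_0$ is at most $\alpha$. This holds whatever signals are present elsewhere.*

*(b) Under the assumptions of Section 3.2, let $\tau\in\mathcal A$ and $d\le m^\gamma$ for some $\gamma<1$. If*

$$\frac{b-\log(|\mathcal A|/\alpha)}{(\log\log m)^2}\to\infty,$$

*then $\operatorname{pow}_\tau(\phi)\ge\Pi_\tau(b)-o(1)$.*

*Proof.* (a) Condition on all the counts, which fixes the ranks. For a window with null marks, $\mathbb E(e^{\ell(I)}\mid X)=1$. By Markov's inequality, (3.3) has conditional probability at most

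$$\frac{\alpha}{|\mathcal A|(1+\log m)R_\tau(I)}.$$

When the windows are sorted by decreasing coverage score, the $i$th has $R_\tau\ge i$. So $\sum_I1/R_\tau(I)\le1+\log m$. Summing over $I$ and $\tau$ proves (a).

(b) Let $I$ be the signal window, and work on the event of Lemma 3. At most $L(d+2)$ windows meet $\mathcal D\cup I$. Every other window $I'$ satisfies

$$e^{\hat C(I')}\le Z(I'):=\prod_{\text{blocks }B\text{ of }I'}W(X^0_B).$$

Consequently

$$
R_\tau(I)\le L(d+2)+e^{-\hat C(I)}\sum_{I'}Z(I'). \tag{5.1}
$$

Each factor of $Z(I')$ has mean 1. There are $O(u)$ factors, separated by gaps of $u$ sites, so (3.1) gives $\mathbb EZ(I')\le e^{O(u)}$. Markov's inequality and Lemma 4 now show that the right side of (3.3) is at most

$$\max\{\log d,\ \log m-C(I)\}+\log(|\mathcal A|/\alpha)+O_p(u^2).$$

Outside an event of probability $o(1)$, the event in (3.2) therefore implies that $I$ is called. ∎

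## 6. Limits on Power

### 6.1. Arbitrary tests

The tests in the next theorem may depend on $\tau$, on $d$ and on the law of $\xi$. They need not be valid for any other baseline.

**Theorem 2.** *Under the assumptions of Section 3.2, let $b/\log\log m\to\infty$. A sequence of tests $\phi$ satisfies*

$$\operatorname{pow}_\tau(\phi)\le\operatorname{size}(\phi)+\Pi_\tau(-b)+o(1)$$

*in each of the following cases:*

1. *$\operatorname{size}(\phi)\to0$;*
2. *the $\xi_t$ are independent;*
3. *$d\ge(\log m)^3$.*

*Proof.* We place decoys in the baseline. These are windows that have the coverage of a signal but null marks.

*Step 1: the comparison laws.* Choose $J=\lfloor m/(L+g_0)\rfloor$ disjoint windows $I_1,\dots,I_J$, separated by $g_0$ sites. Put $\pi=d/(mL)$. Let $\zeta_1,\dots,\zeta_J$ be independent Bernoulli($\pi$) variables, independent of $\xi$.

Under $P^*$ there is no signal, and $v_t=\theta$ on those $I_j$ with $\zeta_j=1$. Under $Q_j$ the window $I_j$ holds a signal and no decoy, while the other windows are treated as under $P^*$.

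The expected number of irregular sites is at most $\pi JL\le d/L$. The probability that there are $d$ or more is thus at most $1/L$, and

$$
\mathbb E^*\phi\le\operatorname{size}(\phi)+1/L,\qquad \mathbb E_{Q_j}\phi\ge\operatorname{pow}_\tau(\phi)-1/L. \tag{6.1}
$$

*Step 2: the likelihood ratios.* The counts have the same law under $Q_j$ as under $P^*$ given $\zeta_j=1$. Writing $\ell_j=\ell(I_j)$, we have for the observed data

$$
\frac{dQ_j}{dP^*}=w_je^{\ell_j},\qquad w_j=\frac{P^*(\zeta_j=1\mid X)}{\pi}=\frac{r_j}{1-\pi+\pi r_j},
$$

where $r_j=P^*(X\mid\zeta_j=1)/P^*(X\mid\zeta_j=0)$.

Apply Lemma 1 at the two ends of $I_j$, for each value of the other $\zeta_i$. This gives

$$r_j\le e^{2A(2+S_j)}W_j,\qquad W_j=W(X_{I_j}),$$

where $S_j$ is a sum of at most $2g_0$ counts.

Fix $\epsilon>0$. Choose $s$, independent of $m$ and $j$, such that $Q_j(S_j>s)\le\epsilon$, and put $M=e^{2A(2+s)}$. Since $\pi\le1/2$ for large $m$, on $\{S_j\le s\}$ we have

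$$
w_j\le\min\{1/\pi,\ MU_j\},\qquad U_j:=\frac{W_j}{1-\pi+\pi W_j}\le2W_j. \tag{6.2}
$$

Under $P^*$ the word $X_{I_j}$ has law $(1-\pi)p_1+\pi p_\theta$, so $\mathbb E^*U_j=1$. Conditioning on $\xi$ and using (3.1) gives $\mathbb E^*(U_iU_j)\le e^{\psi(g_0)}$ for $i\ne j$.

*Step 3: truncation.* Define

$$H_j=\{S_j\le s,\ w_j\le J/L\},\qquad H_j'=H_j\cap\{w_je^{\ell_j}\le J/L^2\}.$$

Suppose that $S_j\le s$ and that the event defining $\Pi_\tau(-b)$ fails on $I_j$. Then (6.2) gives

$$w_je^{\ell_j}\le\max\{2M,L\}\,me^{-b}\le J/L^2$$

for large $m$, because $e^b$ eventually exceeds every power of $L$. If also $e^{\ell_j}\ge1/L$, then $H_j'$ occurs. Since $Q_j(e^{\ell_j}<1/L)\le1/L$, we obtain

$$Q_j(H_j')\ge1-\Pi_\tau(-b)-\epsilon-1/L.$$

Put $V=J^{-1}\sum_jw_j1_{H_j}$ and $V'=J^{-1}\sum_jw_je^{\ell_j}1_{H_j'}$. Averaging (6.1) over $j$ yields

$$\operatorname{pow}_\tau(\phi)\le\Pi_\tau(-b)+\epsilon+2/L+\mathbb E^*(\phi V').$$

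Given $X$, the summands of $V'$ are independent under $P^*$. Moreover $\mathbb E^*(V'\mid X)\le V$, and the truncation gives $\mathbb E^*\operatorname{Var}^*(V'\mid X)\le L^{-2}$. Hence

$$
\operatorname{pow}_\tau(\phi)\le\Pi_\tau(-b)+\epsilon+3/L+\mathbb E^*(\phi V). \tag{6.3}
$$

*Step 4: the three cases.* In case 1, Step 2 gives $\mathbb E^*V^2\le1/L+M^2e^{\psi(g_0)}$. By (6.1) and the Cauchy–Schwarz inequality, $\mathbb E^*(\phi V)\to0$.

In case 2, $g_0=0$ and the variables $w_j=U_j$ are independent. Thus $\mathbb E^*V\le1$ and $\operatorname{Var}^*V\le1/L$.

In case 3, $V\le\mathbb E^*(\sum_j\zeta_j\mid X)/(\pi J)$. The right side has mean 1 and variance at most $1/(\pi J)\sim L^2/d\to0$.

In every case $\mathbb E^*(\phi V)\le\operatorname{size}(\phi)+o(1)$. Substitute this in (6.3) and let $\epsilon\downarrow0$. ∎

### 6.2. Agreement of the two bounds

The next result includes the critical range, where the power tends neither to 0 nor to 1.

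**Corollary 1.** *Under the assumptions of Section 3.2, let $d\le m^\gamma$ with $\gamma<1$. Fix $\theta$, $F_0$ and $f$, with $f(Y)$ not constant under $F_1$. Suppose that $\alpha\to0$ and $\log(|\mathcal A|/\alpha)=o(\sqrt{\log m})$, and that $\mathcal A$ contains a type $\tau'=(L,\theta',f')$ with*

$$
L\int\big(\sqrt{\theta f}-\sqrt{\theta'f'}\big)^2\,dF_0\to0. \tag{6.4}
$$

*Then the ranked scan has $\operatorname{pow}_\tau=\Pi_\tau(0)+o(1)$. Every sequence of tests with vanishing size has $\operatorname{pow}_\tau\le\Pi_\tau(0)+o(1)$.*

*Proof.* Choose $b=o(\sqrt{\log m})$ satisfying the condition of Theorem 1(b).

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose a distribution gives probability at most $q<1$ to every interval of length $\delta$. Then the sum of $N$ independent draws falls in any given interval of length $\Delta\ge\delta$ with probability at most $c_0\Delta/\{\delta\sqrt{N(1-q)}\}$, where $c_0$ is an absolute constant.

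Given the counts, $C(I)$ is fixed and $\ell(I)$ is such a sum, with $N/L\to\theta\mu$ in probability. Applying the inequality at the two boundaries in (3.2) gives

$$
\Pi_\tau(-b)-\Pi_\tau(b)\to0. \tag{6.5}
$$

Theorem 2 now gives the upper bound for all tests with vanishing size, including the ranked scan $\phi$.

By (6.4), $\theta'\to\theta$ and $f'\to f$ in $L^1(F_0)$. The law of $\log f'(Y)$ under $f'F_0$ therefore converges weakly to a nondegenerate limit, so (6.5) also holds for $\tau'$.

The Hellinger bound for Poisson processes, applied given $\xi$, shows that the data laws under $\tau$ and $\tau'$ are within

$$\Big\{L\mu\int\big(\sqrt{\theta f}-\sqrt{\theta'f'}\big)^2dF_0\Big\}^{1/2}=o(1)$$

in total variation. Let $\phi_0$ be the ranked scan with list $\{\tau\}$. Each inequality in the following chain then holds up to $o(1)$:

$$
\operatorname{pow}_\tau(\phi)\ge\operatorname{pow}_{\tau'}(\phi)\ge\Pi_{\tau'}(b)\ge\Pi_{\tau'}(-b)\ge\operatorname{pow}_{\tau'}(\phi_0)\ge\operatorname{pow}_\tau(\phi_0)\ge\Pi_\tau(b).
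$$

The second and last use Theorem 1, and the fourth uses Theorem 2. Apply (6.5) to finish. ∎

**Remark 1.** In the examples of Section 2, with normal $F_0$ for insert lengths, $\theta f$ is Lipschitz in its parameters in $L^1(F_0)$. Take all lengths up to $(\log m)^2$ and a grid of mesh $(\log m)^{-2}$ on a compact parameter set. Then (6.4) holds throughout that set, and $\log|\mathcal A|=O(\log\log m)$. The type of the signal therefore need not be known.

For fixed mark distributions, define the information per site in the marks by

$$K=\theta\mu\int f\log f\,dF_0 .$$

**Corollary 2.** *Assume Condition B, and fix $\theta,F_0,f$ with $0<K<\infty$. Let $L/\log m\to T\in(0,\infty)$ and $\log d/\log m\to\gamma\in[0,1]$, and put*

$$T^*=\max\Big\{\frac1{K+D},\ \frac\gamma K\Big\}.$$

*If $T<T^*$, every sequence of tests with vanishing size has $\operatorname{pow}_\tau\to0$. If $T>T^*$, $\tau\in\mathcal A$ and $\log(|\mathcal A|/\alpha)=o(\log m)$, the ranked scan has $\operatorname{pow}_\tau\to1$.*

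*Proof.* Under $Q$, $\ell(I)/L\to K$ by the law of large numbers, and $C(I)/L\to D$ by Lemma 2. For $b=o(\log m)$, it follows that $\Pi_\tau(-b)\to0$ if $T<T^*$ and $\Pi_\tau(b)\to1$ if $T>T^*$. Theorem 2 gives the first claim, and Theorem 1 gives the second when $\gamma<1$. When $\gamma=1$ we have $T^*=1/K$, and it suffices to use $R_\tau\le m$ in (3.3). ∎

Irregular sites thus cost nothing to first order until their number reaches $m^{K/(K+D)}$. The gain from coverage disappears only when their number is $m^{1-o(1)}$.

### 6.3. Tests based on the ordered marks

**Proposition 1.** *In the setting of Corollary 2, let $T<1/K$. If $\phi$ depends only on the sequence of marks in genomic order, then $\operatorname{pow}_\tau(\phi)\le\operatorname{size}(\phi)+o(1)$, even for $d=1$.*

*Proof.* Take $v\equiv1$, and choose the signal window $I_j$ uniformly from the $J$ windows used above. Given $\xi$, generate two independent count sequences, with means $\xi_t$ and $\theta\xi_t$. Use the second on $I_j$ and the first elsewhere.

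Condition on both sequences and on their totals $(N,N')$ in $I_j$. This fixes the number of observed reads. The index $j$ is now uniform on the set $\mathcal S$ of windows with these two totals. With probability tending to 1,

$$1\le N,N'\le L^2\qquad\text{and}\qquad|\mathcal S|\ge J/L^5.$$

The last bound holds because there are only $L^4$ such pairs of totals, so the smaller classes contain at most $J/L$ windows altogether.

Each $i\in\mathcal S$ would put the signal marks in a stretch of $N'$ consecutive places. These stretches have distinct starting points because $N\ge1$. Each therefore overlaps at most $2L^2$ of them, itself included.

Let $\Lambda_i$ be the likelihood ratio of stretch $i$, and choose $\eta\in(TK,1)$. Under null marks, the average over $\mathcal S$ of $\Lambda_i1\{\Lambda_i\le m^\eta\}$ has mean at most 1 and variance at most $2L^2m^\eta/|\mathcal S|=o(1)$. The signal mass removed by truncation, averaged over the conditioning, is at most $Q\{\ell(I)>\eta\log m\}=o(1)$. Hence the average rejection probability exceeds by at most $o(1)$ its value for the same number of null marks.

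Finally, given $\xi$ and $j$, the number of reads is Poisson under either hypothesis. The two means are of order $m$ and differ by $O_p(L)$. These laws are within $O_p(L/\sqrt m)$ in total variation, which proves the result. ∎

**Remark 2.** In the insert length model, $\theta=1$ and $C\equiv0$. A constant Bonferroni threshold then attains the bound in Corollary 1. This supports, under our assumptions, the observation of ZYXS that local thresholds gain little in that model. Whenever $\theta\ne1$ and $\gamma<1$, Lemma 2 and Corollary 2 show that they give a strict first-order gain.

## 7. Analysis of Scans for Copy Number

### 7.1. Power comparison

Return to Section 2.1 with $c\ne1$ and $d=m^{o(1)}$. With $h(0)=1$, direct calculation gives

$$K=K(a)=\mu\{a\,h(c)-h(1+a(c-1))\}.$$

If the baseline is constant, then $D=\mu h(\theta)$ and $K+D=\mu a\,h(c)$. This is the information in the known-baseline likelihood ratio of ZYXS, Section 2.1. Protection against all other baselines therefore costs nothing to first order.

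Now let the $\xi_t$ be independent gamma variables with mean $\mu$ and scale $\sigma$. The pooled counts have variance-to-mean ratio $1+\sigma$. Put $\omega=\sigma/(1+\sigma)$ and $z=1+\omega(\theta-1)$. The negative binomial formula gives, at a single site,

$$
W(x)=(\theta/z)^xz^{-\mu/\sigma}. \tag{7.1}
$$

Taking expectations, $D=\mu\{h(\theta)-h(z)/\omega\}$, and hence

$$
K+D=K(\omega a)/\omega. \tag{7.2}
$$

By Corollary 2 and Proposition 1, the shortest detectable length is reduced by the factor $(K+D)/K$ relative to tests based on the labels.

**Table 1.** The asymptotic factor $(K+D)/K$ for equal case and control depth.

| Variance/mean | $c=0$ | $c=1/2$ | $c\to1$ | $c=3/2$ | $c=2$ |
|---|---|---|---|---|---|
| 1 | 1.44 | 1.81 | 2.00 | 2.15 | 2.27 |
| 1.5 | 1.32 | 1.55 | 1.67 | 1.75 | 1.81 |
| 2 | 1.25 | 1.42 | 1.50 | 1.55 | 1.59 |

**Remark 3.** For constant or gamma baselines, the estimation in Section 3.3 can be omitted. By (7.1) and its limit as $\sigma\to0$, ranking by $C(I)$ is the same as ranking by the pooled count in $I$, from the top for gains and from the bottom for losses. Theorem 1(a) holds for these ranks. Part (b) follows from (5.1) with $C$ in place of $\hat C$ and $Z(I')=W(X^0_{I'})$. Neither $\mu$ nor $\sigma$ is needed.

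### 7.2. Depth of the control

The function $K(a)$ is strictly concave, with its maximum at

$$a_0=\frac{\exp\{h(c)/(c-1)\}-1}{c-1}.$$

As $c\to1$, $K(a)\sim\mu a(1-a)(c-1)^2/2$ and $a_0\to1/2$. For weak signals the label scan should therefore divide a fixed total depth equally.

For the ranked scan, (7.2) gives a different design. If $\omega>a_0$, the best case share is $a_0/\omega$, and the information exceeds that of the best label scan by the factor $1/\omega$. If $\omega\le a_0$, the information increases throughout $0<a<1$. Any fixed positive control share then secures validity, and smaller shares give a better first-order boundary.

For weak signals, the change between these two regimes occurs at a variance-to-mean ratio of 2. With a constant baseline, the total gain over the best label scan approaches 4 as $c\to1$ and $a\to1$.

## 8. Summary and Discussion

For baselines satisfying Condition B, the power available to a scan is governed by the two requirements in (1.1). Marks and coverage together must pay for the search over the genome, and the marks alone must separate the signal from the irregular sites. The ranked scan attains this limit by using coverage only to distribute the significance level among windows. Its threshold never exceeds the Bonferroni value $\log(m|\mathcal A|/\alpha)$ by more than $\log(1+\log m)$, whatever the baseline.

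Several restrictions remain. Validity requires independent null marks with a known distribution that does not vary with position. The power results assume a rate that is stationary and weakly dependent on the scale of a window, so they do not cover slow trends in coverage. Nor do they cover the position-dependent kernels in Section 3.3 of ZYXS. For dependent baselines with $d<(\log m)^3$, the lower bound is proved only for vanishing size.

Finally, the tuning in Section 3.3 was chosen for the proofs, and the entries of Table 1 are limits. Terms of order $\log\log m$ are not negligible at genomic sizes, and we have not measured the finite-sample gain. The simple ranks of Remark 3 are the natural version with which to do so.

## References

Benjamini, Y. and Speed, T. P. (2012). Summarizing and correcting the GC content bias in high-throughput sequencing. *Nucleic Acids Research* **40**, e72.

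Cai, T. T., Sun, W. and Wang, W. (2019). Covariate-assisted ranking and screening for large-scale two-sample inference. *J. R. Statist. Soc. B* **81**, 187–234.

Chan, H. P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. *Statistica Sinica* **23**, 409–428.

Donoho, D. L. and Kipnis, A. (2022). Higher criticism to compare two large frequency tables, with sensitivity to possible rare and weak differences. *Ann. Statist.* **50**, 1447–1472.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

Ignatiadis, N. and Huber, W. (2021). Covariate powered cross-weighted multiple testing. *J. R. Statist. Soc. B* **83**, 720–751.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Ionita-Laza, I., McQueen, M. B., Laird, N. M. and Lange, C. (2007). Genomewide weighted hypothesis testing in family-based association studies, with an application to a 100K scan. *Am. J. Hum. Genet.* **81**, 607–614.

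Kropf, S. and Läuter, J. (2002). Multiple tests for different sets of variables using a data-driven ordering of hypotheses, with an application to gene expression data. *Biometrical Journal* **44**, 789–800.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113**, 13283–13288.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Statist.* **40**, 752–769.

Rogozin, B. A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* **6**, 94–97.

Shen, J. J. and Zhang, N. R. (2012). Change-point model on nonhomogeneous Poisson processes with application in copy number profiling by next-generation DNA sequencing. *Ann. Appl. Statist.* **6**, 476–496.

Westfall, P. H., Kropf, S. and Finos, L. (2004). Weighted FWE-controlling methods in high-dimensional situations. In *Recent Developments in Multiple Comparison Procedures*, IMS Lecture Notes–Monograph Series **47**, 143–154.

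Wu, T.-L. and Duwage, A. R. (2026). Scan statistics for nonhomogeneous Poisson processes with extreme-value calibration and application to CNV detection. arXiv:2606.13973.

Zhang, N. R., Yakir, B., Xia, C. L. and Siegmund, D. (2014). Scanning a Poisson random field for local signals. arXiv:1406.3258.
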